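# Stabilization and Tracking for the Kuramoto–Sivashinsky Equation under Arbitrarily Large Unknown Time-Varying Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic Kuramoto–Sivashinsky equation is considered with exact state measurement and finitely many Fourier actuators, the constant one included. The input delay is unknown and varies in time below a known bound. When this bound exceeds twice the reciprocal of the growth rate of an unstable mode, no causal controller stabilizes the linearized equation. The nonlinear equation is shown to have no such limit. For every period and every delay bound, with a number of actuators depending on both, one controller makes the zero state globally asymptotically stable under all measurable delays. State and command converge exponentially, with a Hölder-type bound in the initial data. If the variation of the delay per unit time also has a known bound, of any size, every trajectory of the global attractor can be tracked from zero-mean data, with a number of actuators depending only on the period. This tracking is exponential modulo a translation and an oscillating mean. A second controller achieves it in the laboratory frame, asymptotically along a set of times of density one.

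## 1. Introduction

The Kuramoto–Sivashinsky (KS) equation is a standard test for the control of spatiotemporal chaos. Its solutions enter a bounded set [5, 12], and its long-time dynamics are finite dimensional [10, 19]. Without delay, finitely many actuators stabilize it semiglobally to time-dependent trajectories [18]. With a known constant delay, predictor feedback [15] stabilizes the linear equation [13].

Cissé [4] recently proved that a nonlinear predictor gives global exponential tracking of all attractor trajectories under any known constant input delay. That paper closes by asking what happens when the delay is unknown or time varying.

The available theory suggests that little can be expected when the delay is both unknown and time varying. Predictor feedback tolerates delay perturbations that are small in amplitude [14], or in amplitude and rate [2]. Large unknown delays have been handled for linear plants without exponential instability [20, 21]. For unstable linear plants, time-invariant controllers have a finite delay margin [16]. Periodic controllers remove this limit when the delay is constant [17]. Once the delay can vary quickly, however, the limit returns for every causal controller. An elementary form of this obstruction is given in Proposition 2.2.

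The question is whether this obstruction survives in the nonlinear equation. The following two results show that it does not. In both, the delay $d(t)$ is unknown and lies in $[0,D]$, where $D$ is known and arbitrary.

1. **Stabilization (Theorem 3.4).** There are a finite number of Fourier actuators, depending on the period $L$ and on $D$, and a causal controller such that, for *every measurable delay*,
$$\|u(t)\|+\|U(t)\|\le Me^{-\omega t}(E_0^\theta+E_0).$$
Here $U$ is the command, $E_0$ is the size of the initial state and command history, and $\theta>0$. For unstable $L$ and large $D$, no controller achieves an exponent $\theta>1/2$.

2. **Tracking (Theorem 4.3).** Suppose that the variation of $t-d(t)$ per unit time has a known bound. This covers all order-preserving delays and all Lipschitz delays with a known constant. With a number of actuators depending only on $L$, and from zero-mean data, every attractor trajectory is tracked globally and exponentially modulo a Galilean motion. The mean of the state stays bounded but does not decay. A second controller gives $\|u(t)-u_{\rm ref}(t)\|\to0$ along a set of times of density one, at the price of growing excursions of the mean on the remaining times.

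The model and the state are assumed to be known exactly. The constant function is one of the actuators, which is not the case in [4].

Both designs use the plant as a clock. The controller cannot choose when a command arrives. It can, however, make the spatial mean vary at a known rate, and the convection term then lets the mean decide when the command has an effect. Commands are switched on and off while they have almost no effect on the unstable dynamics.

Several ingredients have a history. Control along an auxiliary trajectory is the principle of Coron's return method [6]. Quadratic interactions are used for control in [1, 7] and for stabilization in [3]. Proposition 3.3 is an eddy-viscosity computation in the tradition of [8, 11], made uniform in an arbitrary switching signal. Lemma 4.1 is a form of the classical cone property [10]. Their use to remove timing uncertainty appears to be new.

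Section 2 formulates the problem and proves the linear obstruction. Section 3 treats stabilization, Section 4 treats tracking, and Section 5 concludes.

### Notation

Let $H$ be the real space $L^2(\mathbb R/L\mathbb Z)$, with $\|u\|^2=L^{-1}\int_0^Lu^2\,dx=\sum_k|\hat u_k|^2$. Its zero-mean subspace is $\dot H$. Set
$$q_k=2\pi k/L,\qquad a(\xi)=\xi^4-\xi^2,\qquad a_k=a(q_k),\qquad A=-\partial_x^4-\partial_x^2 .$$
The space of real trigonometric polynomials of degree at most $N$ is $H_N$. The projection onto the modes $|k|\le N$ is $P_N$, and $Q_N=I-P_N$. The mean and the zero-mean part of $U$ are $\bar U$ and $\tilde U$. Constants $C$ may depend on $L$, on the bounds imposed on the delay, and on fixed design parameters. They never depend on the delay itself, the reference, or the initial data.

## 2. Problem Formulation

### 2.1. Model and admissible delays

The plant is
$$u_t=Au-uu_x+U(t-d(t)),\qquad u(0)=u_0\in H. \tag{2.1}$$
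The command $U:[-D,\infty)\to H_N$ is Borel and locally bounded. Its restriction $U^-$ to $[-D,0)$ is prescribed. For every locally bounded force there is a unique solution in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);H^2_{\rm per})$ [19].

Let $\mathcal D(D)$ be the set of all Borel functions $d:[0,\infty)\to[0,D]$, where $D>0$. Let $\mathcal D(D,\nu)$ be the subset for which $t-d(t)$ has total variation at most $\nu$ on each unit interval. A delay is *order preserving* if $t-d(t)$ is nondecreasing. Such a delay lies in $\mathcal D(D,1+D)$.

A *causal controller* determines $U(t)$ from $u|_{[0,t]}$. It may use $L$, $D$, $\nu$ and the reference, but not $d$. Its closed loop must have a unique solution, and two delays that agree on $[0,s)$ must produce the same $u$ and $U$ on $[0,s]$. The controllers constructed below fix the command on successive intervals from data at the left endpoint, or wait with zero command for a threshold to be reached. They therefore meet these requirements.

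The delay line is *empty at time $s$* if $U=0$ on $[s-D,s)$.

### 2.2. Moving frame and basic estimates

Let $c(t)$ be the mean of $u(t)$, and put
$$X(t)=\int_0^tc(s)\,ds,\qquad v(t,x)=u(t,x+X(t))-c(t).$$
Then (2.1) is equivalent to
$$\dot c=\bar U(t-d(t)),\qquad v_t=Av-vv_x+\tilde U\big(t-d(t),\,x+X(t)\big). \tag{2.2}$$

Let $S(t)$ be the unforced flow on $\dot H$. Its orbits are called *free solutions*. By [5, 12], there are positive constants $C_0,\gamma_0,R_0$, depending only on $L$, such that
$$\|S(t)v\|\le C_0e^{-\gamma_0t}\|v\|+R_0 . \tag{2.3}$$
The global attractor $\mathscr A$ thus lies in the ball of radius $R_0$. The energy identity and parabolic smoothing [19] give, for $\|v\|\le R$ and $t\ge0$,
$$\int_t^{t+1}\|\partial_xS(s)v\|_\infty^2\,ds+\|S(t+1)v\|_{H^3_{\rm per}}\le C(R). \tag{2.4}$$

If $u$ and $z$ solve the KS equation with forces that differ by $g$, then $-a\le1/4$ gives
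$$\frac{d}{dt}\|u-z\|\le\Big(\frac14+\frac12\|z_x\|_\infty\Big)\|u-z\|+\|g\|. \tag{2.5}$$
In particular, there is $\Lambda=\Lambda(R)>0$ such that
$$\|S(t)v-S(t)v'\|\le C(R)e^{\Lambda t}\|v-v'\|\qquad\text{if }\|v'\|\le R. \tag{2.6}$$

The mean can be steered under any delay.

**Lemma 2.1.** *Suppose that the line is empty at time $s$, and let $c_*\in\mathbb R$. Send the constant $(c_*-c(s))/(2D)$ on $[s,s+2D)$ and zero on $[s+2D,s+3D)$. For every $d\in\mathcal D(D)$, the deviation $|c-c_*|$ never exceeds its initial value, and it is at least halved at time $s+3D$.*

*Proof.* The constant is applied on a set of times whose measure lies between $D$ and $3D$. ∎

This operation is called a *round toward $c_*$*. It leaves the line empty and does not affect $v$.

### 2.3. Control objective and the linear obstruction

The objective is a single controller, with a single estimate, for an entire class of delays. The next proposition shows what cannot be achieved. It is included for contrast, and the constant $2$ is not optimized.

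**Proposition 2.2.** *Suppose that $\lambda=-a_k>0$ for some $k\ge1$ and that $\lambda D>2$. Let $N$ be arbitrary, $U^-=0$ and $u_0=\varepsilon\cos(q_kx)$ with $\varepsilon>0$. Let $d$ range over the order-preserving delays in $\mathcal D(D)$.*

*(i) For the linearized equation, no causal controller makes the solutions tend to zero while keeping them bounded uniformly in $t$ and $d$.*

*(ii) For (2.1), no causal controller gives $\|u(t)\|\le Me^{-\omega t}\varepsilon^\theta$ for all $t$, all $d$ and all small $\varepsilon$, with $\omega>0$ and $\theta>1/2$.*

*Proof.* Suppose otherwise. Put $y=\operatorname{Re}\hat u_k$ and $\eta=\operatorname{Re}\hat U_k$. Then
$$\dot y=\lambda y+\eta(t-d(t))+r,\qquad |r|\le\rho,$$
with $\rho=0$ in (i) and $\rho=C\varepsilon^{2\theta}$ in (ii). Let $e=\eta+\lambda y$, and let $B$ be the supremum of $|e(t)|$ over $t\ge0$ and over the delays.

Given a delay and $s\ge0$, replace the delay for $t\ge s$ by $\min\{t-s,D\}$. The new delay is order preserving, $e(s)$ is unchanged, and
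$$\dot y=\begin{cases}\lambda\big(y(t)-y(s)\big)+e(s)+r,& s<t<s+D,\\ \lambda\big(y(t)-y(t-D)\big)+e(t-D)+r,& t>s+D.\end{cases}$$
The first line and the uniform bound on $y$ show that $B<\infty$.

For $d=0$ one has $\dot y=e+r$ and $y(0)=\varepsilon/2$. Hence $B>0$ in (i). In (ii), $y$ falls below $\varepsilon/4$ within time $C\log(1/\varepsilon)$. Thus $B+\rho\ge\varepsilon/(C\log(1/\varepsilon))$, and $\rho/B\to0$ as $\varepsilon\to0$.

Since $\lambda D>2$, one can therefore choose $\varepsilon$, $d$ and $s$ so that $B'=|e(s)|-\rho$ is positive and $\lambda DB'-B-\rho>B'$. After a change of sign, $e(s)>0$. The first line gives $\dot y\ge B'$ on $(s,s+D)$. The second gives $\dot y>B'$ just after any time $t\ge s+D$ at which $y(t)-y(t-D)\ge DB'$. Hence $\dot y\ge B'$ almost everywhere on $(s,\infty)$, which contradicts boundedness. ∎

For large $D$, therefore, the linear estimate of [4] is unattainable even when $u_{\rm ref}=0$. A successful design must use the nonlinearity.

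## 3. Stabilization under Arbitrary Measurable Delays

Near the origin, the corrective commands are sent to stable modes. A small background transfers their effect to the unstable modes, with a gain that depends on the mean. Since the mean is made to drift at a known rate, this gain can be shaped into a bump in time.

### 3.1. Design parameters

Fix $K\ge1$ such that $a_k\ge2$ for $k>K$, and set
$$m=2K+1,\qquad h=2D+1,\qquad \bar a=\max_{1\le k\le K}|a_k| .$$
Choose a polynomial $\Pi(\tau)=\sum_{j=0}^p\Pi_j\tau^j$, nonnegative on $[0,h]$, such that
$$\int_D^{D+1}\Pi\,d\tau=1,\qquad \int_{[0,h]\setminus[D,D+1]}\Pi\,d\tau\le\frac18e^{-3\bar ah}. \tag{3.1}$$
A multiple of a high power of $1-(\tau/h-1/2)^2$ has these properties.

Let $1\le k\le K$ and $n\in m\mathbb Z\setminus\{0\}$. Then $|k-n|>K$, so $b_{k,n}=a_{k-n}-a_k>0$. For real $c,\alpha$ define
$$y_n(c,\alpha)=\int_0^\infty e^{-a_ns-iq_n(cs-\alpha s^2/2)}\,ds,$$
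$$G_{k,n}(c,\alpha)=\int_0^\infty e^{-b_{k,n}s+iq_n(cs+\alpha s^2/2)}\,y_n(c+\alpha s,\alpha)\,ds .$$
These functions are smooth and bounded, with bounded derivatives. Along any function $c(t)$ with $\dot c=\alpha$ they satisfy
$$\dot y_n=-(a_n+iq_nc)y_n+1,\qquad \dot G_{k,n}=(b_{k,n}-iq_nc)G_{k,n}-y_n . \tag{3.2}$$

**Lemma 3.1.** *There is a finite set $\mathcal N$ of positive multiples of $m$ such that, for each $1\le k\le K$, the matrix*
$$\big(\partial_c^jG_{k,n}(c,\alpha)/j!\big)_{0\le j\le p,\ n\in\mathcal N}$$
*has a uniformly bounded right inverse for $(c,\alpha)$ near $(0,0)$.*

*Proof.* Write $b=b_{k,n}$. One has $G_{k,n}(c,0)=[(a_n+iq_nc)(b-iq_nc)]^{-1}$. By partial fractions, the coefficient of $c^j$ is
$$\Gamma_j(n)=(iq_n)^j\,\frac{b^{-j-1}+(-1)^ja_n^{-j-1}}{a_n+b}.$$
As $n\to+\infty$, $a_n\sim q_n^4$ and $b/a_n=1-4q_k/q_n+O(q_n^{-2})$. Hence $\Gamma_j(n)$ is asymptotic to a nonzero multiple of $q_n^{-3j-8}$ for even $j$, and of $q_n^{-3j-9}$ for odd $j$.

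These exponents are distinct, so $\Gamma_0,\dots,\Gamma_p$ are linearly independent functions on the positive multiples of $m$. They are then independent on a finite subset. Take the union of these subsets over $k$, and use continuity in $(c,\alpha)$. ∎

### 3.2. Local contraction

**Proposition 3.2.** *Let $N\ge\max\mathcal N$ and $\theta_0=1/(12(p+2))$. There are $\varepsilon_0\in(0,1/2)$ and $C$ with the following property. Suppose that the line is empty and $0<\|u\|=\varepsilon\le\varepsilon_0$. Then there is a causal procedure of duration at most $C\log(1/\varepsilon)$ such that, for every $d\in\mathcal D(D)$:*

- *$\|u\|+\|U\|\le\varepsilon^{\theta_0}$ throughout;*
- *at the end, $\|u\|\le\varepsilon^2$ and the line is empty.*

*Proof.* Start at time $0$ and put
$$\zeta=\varepsilon^{1/6},\qquad \alpha=\zeta^{1/(p+2)},\qquad \delta=\zeta\alpha^{p+1},$$
$$T_1=D+\log(1/\zeta),\qquad J=\lceil C_2\log(1/\varepsilon)\rceil,\qquad T_2=T_1+Jh .$$
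The constant $C_2$ is fixed in Step 5. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in $d$.

On $[0,T_2)$, send the *background command*
$$\alpha+\zeta\sum_{n\in\pm\mathcal N}e^{iq_nx}.$$
Divide $[T_1,T_2)$ into $J$ periods of length $h$. In each period, add a zero-mean *correction* $f$, specified in Step 3, during the first $D+1$ time units. After $T_2$, send zero for a time $D$, and then perform rounds toward $0$.

*Step 1: the background.* Let $z$ be the solution with constant initial value $c(0)$, driven by all applied commands except the corrections. It is $L/m$-periodic and has mean $c(t)$. On $[D,T_2)$ the background command is applied whatever the delay, so $\dot c=\alpha$ there. Also, $|c|\le C\alpha\log(1/\varepsilon)=o(1)$ at all times.

The function $\tilde z=z-c$ contains only modes with $a_j\ge2$. The energy identity gives $\|\tilde z\|\le C\zeta$. In the equation for $\hat z_j$, $j\neq0$, the nonlinear term is $-iq_jc\hat z_j$ plus a term of modulus at most $|q_j|\|\tilde z\|^2$. Hence $|\hat z_j|\le C\zeta^2|j|^{-3}$ for $j\notin\pm\mathcal N\cup\{0\}$. By (3.2),
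$$|\hat z_n-\zeta y_n(c,\alpha)|\le C\zeta e^{-2(t-D)}+C\zeta^2\qquad(n\in\pm\mathcal N,\ D\le t\le T_2).$$
It follows that $\|\tilde z\|_{C^1}\le C\zeta$ at all times, and that
$$\Big\|\tilde z-\zeta\sum_{n\in\pm\mathcal N}y_n(c,\alpha)e^{iq_nx}\Big\|\le C\zeta^2\qquad\text{on }[T_1,T_2]. \tag{3.3}$$

The difference $w=u-z$ has zero mean and solves
$$w_t=Aw-(zw)_x-ww_x+g,$$
where $g$ is the applied correction. For small $\varepsilon$, (2.5) gives
$$\frac{d}{dt}\|w\|\le\|w\|+\|g\|. \tag{3.4}$$
In particular, $\|w\|\le e^D\zeta^5$ on $[0,T_1]$.

*Step 2: normal form.* On $[T_1,T_2]$ define
$$Y_k=\hat w_k-iq_k\zeta\sum_{n\in\pm\mathcal N}G_{k,n}(c,\alpha)\,\hat w_{k-n},\qquad 1\le k\le K .$$
The controller can compute $Y_k$, because $\hat w_j=\hat u_j$ for $j\notin m\mathbb Z$.

The corrections will have the form
$$f=2\operatorname{Re}\sum_{k=1}^K\sum_{n\in\mathcal N}f_{k,n}e^{iq_{k-n}x}.$$
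Since $m=2K+1$, one has $\hat f_k=0$, $\hat f_{k-n}=f_{k,n}$ and $\hat f_{k+n}=0$ for $1\le k\le K$ and $n\in\mathcal N$.

Write $L_j=a_j+iq_jc$. By (3.3), for these $k$ and for $n\in\pm\mathcal N$,
$$\dot{\hat w}_k+L_k\hat w_k=-iq_k\zeta\sum_{n\in\pm\mathcal N}y_n\hat w_{k-n}+O\big((\zeta^2+\|w\|)\|w\|\big),$$
$$\dot{\hat w}_{k-n}+L_{k-n}\hat w_{k-n}=\hat g_{k-n}+O\big((\zeta+\|w\|)\|w\|\big).$$
Now $L_{k-n}-L_k=b_{k,n}-iq_nc$. By (3.2), the terms of order $\zeta\|w\|$ therefore cancel in $\dot Y_k+L_kY_k$.

Let $\tau\in[0,h)$ be the time within one period. Then $g=\sigma(\tau)f$, where $\sigma$ takes values in $\{0,1\}$ and equals $1$ on $[D,D+1)$. Nothing else is known about $\sigma$. The result is
$$\dot Y_k+L_kY_k=\sigma\kappa_k+O\big((\zeta^2+\|w\|)\|w\|\big),\tag{3.5}$$
where
$$\kappa_k(\tau)=-iq_k\zeta\sum_{n\in\mathcal N}G_{k,n}(c_0+\alpha\tau,\alpha)f_{k,n}$$
and $c_0$ is the measured mean at the start of the period.

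*Step 3: choice of the correction.* Let
$$\beta_k=\Big(\int_D^{D+1}e^{a_k\tau}\Pi\,d\tau\Big)^{-1}\le e^{\bar ah}.$$
Use Lemma 3.1 to solve
$$iq_k\zeta\,\frac{\alpha^j}{j!}\sum_{n\in\mathcal N}\partial_c^jG_{k,n}(c_0,\alpha)f_{k,n}=\beta_kY_k(0)\Pi_j,\qquad 0\le j\le p .$$
Write $|Y|$ for the Euclidean norm of $(Y_1,\dots,Y_K)$. The bound on the right inverse and Taylor's formula give
$$\|f\|\le\frac{C|Y(0)|}{\zeta\alpha^p}=\frac{C\alpha}{\delta}|Y(0)|,\qquad \kappa_k(\tau)=-\beta_kY_k(0)\Pi(\tau)+O(\alpha|Y(0)|). \tag{3.6}$$

*Step 4: contraction over one period.* Set $\Phi=|Y|+\delta\|Q_Kw\|$. For small $\varepsilon$,
$$\Phi\le C\|w\|,\qquad \|w\|\le C\delta^{-1}\Phi .$$
Assume that $\Phi(0)\le\delta\zeta^3$. This holds in the first period, because $\delta\zeta^3=\zeta^5/\alpha$. By (3.4) and (3.6), throughout the period,
$$\|w\|\le C\delta^{-1}\Phi(0)\le\zeta^2 .$$
Since $\zeta^2/\delta=\alpha$, the remainder in (3.5) is $O(\alpha\Phi(0))$.

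Integrate (3.5), using $c=o(1)$ and (3.6). By the choice of $\beta_k$, the contribution of $[D,D+1)$ cancels $Y_k(0)$ up to $o(1)\Phi(0)$. The contribution of the remaining times is bounded by (3.1), whatever $\sigma$ is. Thus
$$|Y(h)|\le\tfrac18|Y(0)|+o(1)\Phi(0).$$

For the remaining modes, $\langle ww_x,w\rangle=0$ gives
$$|\langle ww_x,Q_Kw\rangle|=\tfrac12\big|\langle 2P_Kw\,Q_Kw+(Q_Kw)^2,(P_Kw)_x\rangle\big|\le C\|w\|^2\|Q_Kw\|.$$
Transport by the mean does not change $\|Q_Kw\|$. Therefore
$$\frac d{dt}\|Q_Kw\|\le-2\|Q_Kw\|+C(\zeta+\|w\|)\|w\|+\|f\|,$$
and
$$\delta\|Q_Kw(h)\|\le e^{-2h}\delta\|Q_Kw(0)\|+C\alpha\Phi(0).$$
For small $\varepsilon$, these bounds give $\Phi(h)\le\Phi(0)/2$. The assumption on $\Phi(0)$ passes to the next period, and $\|w(T_2)\|\le2^{-J}$.

*Step 5: removal of the background.* At time $T_2+D$ the line is empty, $|c|\le1$ and $\|\tilde z\|\le1$. From then on, $\|\tilde z\|$ decays at rate at least $2$, and each round halves $|c|$. Both are therefore at most $\varepsilon^2/3$ at a time $T_2+T_3$, with $T_3\le C_3\log(1/\varepsilon)$ and $C_3$ independent of $C_2$.

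Choose $C_2$ so that $2^{-J}e^{T_3}\le\varepsilon^2/3$. Then (3.4) gives $\|u(T_2+T_3)\|\le\varepsilon^2$. Throughout the procedure,
$$\|u\|+\|U\|\le C\alpha\log(1/\varepsilon)\le\alpha^{1/2}=\varepsilon^{\theta_0}. \qquad∎$$

### 3.3. Global capture

To reach the local regime, a constant high-frequency command is applied while the mean is large. In the moving frame this command is a travelling wave, and it produces a positive eddy viscosity. The estimate must hold for arbitrary switching during the first $D$ time units.

**Proposition 3.3.** *Let $R_*>0$ and $\gamma=q_1^4/4$. There is $M_0$ such that the following holds for all sufficiently large $q\in q_1\mathbb N$. Let $T>D$, $|c-q^3|\le1$ and $X(t)=X_0+ct$. Let $\sigma:[0,T]\to[0,1]$ be measurable and equal to $1$ on $[D,T)$. Let $v$ and $z$ be zero-mean solutions of the KS equation with force*
$$8q^6\sigma(t)\cos\big(q(x+X(t))\big),$$
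*with $\|v(0)\|_{H^3_{\rm per}}\le R_*$ and $z(0)=0$. Then $\|v(t)-z(t)\|\le M_0e^{-\gamma t}$ on $[0,T]$.*

*Proof.* In this proof Fourier coefficients are indexed by the frequency $\xi\in q_1\mathbb Z$. All constants are independent of $q$ and $T$.

*Step 1: the forced wave.* Write $z=\sum_{j\ne0}z_je^{ijqx}$. The energy identity gives $\|z\|\le8q^6/a(q)\le Cq^2$. The equation for each coefficient then gives
$$|z_{\pm1}|\le Cq^2,\qquad |z_j|\le Cq|j|^{-3}\quad(|j|\ge2). \tag{3.7}$$
These bounds hold for any $\sigma$ with values in $[0,1]$. Split $z=z^{(1)}+z^{(2)}$, where $z^{(1)}$ contains $j=\pm1$. Then $\|z^{(1)}\|_\infty\le Cq^2$ and $\|z^{(2)}\|_\infty\le Cq$.

For $t\ge D+1$,
$$z_1(t)=\frac{4q^6e^{iqX(t)}}{a(q)+iqc}+O(q),\qquad |z_1(t)|^2=(8+o(1))q^4 .$$
Define
$$\Psi_t(\eta)=\eta\int_0^te^{-a(\eta)s}\operatorname{Re}\big(\overline{z_1(t)}\,z_1(t-s)\big)\,ds .$$
Differentiate in $\eta$ and substitute $s=r/q^4$. Uniformly for $|\eta-q|\le\sqrt q$, this gives $|\Psi_t'(\eta)|\le C$ for all $t$, and
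$$\Psi_t'(\eta)=8\int_0^\infty(1-4r)e^{-r}\cos r\,dr+o(1)=4+o(1)\qquad(t\ge D+2). \tag{3.8}$$
Fix $C_1$, independent of $q$, such that $1+2|\Psi_t'|\le C_1$ in this range of $\eta$. Put $M_0=e^{C_1^2(D+2)}R_*+1$.

*Step 2: high frequencies.* The difference $w=v-z$ solves $w_t=Aw-(zw+w^2/2)_x$. For $T'\le T$, write $\|f\|_*=\sup_{t\le T'}e^{\gamma t}\|f(t)\|$. By continuity, it suffices to show that $\|w\|_*\le2M_0$ implies $\|w\|_*\le M_0$. Constants may now depend on $M_0$.

Let $P$ be a Fourier projection onto frequencies $|\xi|\ge r$, with $r$ large. The operator $e^{sA}P\partial_x$ has norm at most $Cs^{-1/4}e^{-r^4s/4}$ from $L^2$ to $L^2$. Its norm from $L^1$ to $L^2$ is at most $Cs^{-3/8}e^{-r^4s/4}$. Duhamel's formula and the bound on $w(0)$ give
$$\|Pw\|_*\le Cr^{-3}\|P(zw)\|_*+Cr^{-5/2}. \tag{3.9}$$

Let $B_j=\{\xi:|\xi-jq|\le\sqrt q\}$. Let $W$, $W_1$ and $W_2$ be the parts of $w$ in $B_0$, in $B_1\cup B_{-1}$, and in the other bands, respectively. Multiplication by $e^{ijqx}$ shifts the bands by $j$. Estimate (3.9) is applied four times.

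(a) The part of $w$ with $|\xi|\ge q/2$ has norm $O(q^{-1})$.

(b) Only that part contributes to the frequencies $|\xi|<q/2$ of $zw$, which therefore have norm $O(q)$. Taking $r=\sqrt q$ gives $\|w-W\|_*\le Cq^{-1/2}$. The equation for $W$ gives $\|W_t\|_*\le Cq^2$.

(c) The linear source of $W_2$ comes from $z^{(2)}W+z(W_1+W_2)=O(q)$. Thus $\|W_2\|_*\le Cq^{-2}$.

(d) The linear source of $W_1$ is $z^{(1)}W$, plus a projection of $z^{(1)}W_2+z^{(2)}(W_1+W_2)=O(1)$. Thus
$$W_1(t)=-\int_0^te^{sA}\partial_x\big(z^{(1)}(t-s)W(t-s)\big)\,ds+O(q^{-5/2}).$$

By (b), replacing $W(t-s)$ by $W(t)$ in (d) changes the integral by at most
$$Ce^{-\gamma t}\int_0^\infty q\,e^{-q^4s/4}\,q^2\,(q^2s)\,ds\le Cq^{-3}e^{-\gamma t}.$$
Call the resulting expression $W_1^\sharp$, so that $\|W_1-W_1^\sharp\|_*\le Cq^{-5/2}$.

The $B_0$-part of $zw$ is that of $z^{(1)}W_1+z^{(2)}W_2$. It therefore differs from the $B_0$-part of $z^{(1)}W_1^\sharp$ by $O(q^{-1/2})$ in $\|\cdot\|_*$.

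*Step 3: low frequencies.* For $\xi\in B_0$,
$$\widehat{W_1^\sharp}(\xi\pm q)=-i(\xi\pm q)\hat W(\xi)\int_0^te^{-a(\xi\pm q)s}z_{\pm1}(t-s)\,ds .$$
Consequently,
$$\langle W_x,z^{(1)}W_1^\sharp\rangle=-\sum_{\xi\in B_0}\xi\big(\Psi_t(q+\xi)-\Psi_t(q-\xi)\big)|\hat W(\xi)|^2 .$$
By the mean value theorem and (3.8), the sum of this term and the antidiffusion term $\|W_x\|^2$ is nonpositive for $t\ge D+2$. It is at most $C_1\|W_x\|^2$ before that time.

Since $\langle W_x,W^2\rangle=0$, one also has
$$|\langle W_x,w^2\rangle|\le C\|W_x\|_\infty\|w\|\|w-W\|\le Cq^{-1/2}e^{-\gamma t}\|W_{xx}\| .$$
Hence
$$\frac12\frac d{dt}\|W\|^2\le-\|W_{xx}\|^2+C_1\mathbf 1_{t\le D+2}\|W_x\|^2+Cq^{-1/2}e^{-\gamma t}\|W_{xx}\| .$$
Use $\|W_x\|^2\le\|W\|\|W_{xx}\|$, Young's inequality and $\|W_{xx}\|^2\ge4\gamma\|W\|^2$ to obtain
$$\frac d{dt}\|W\|^2\le\big(-4\gamma+2C_1^2\mathbf 1_{t\le D+2}\big)\|W\|^2+Cq^{-1}e^{-2\gamma t}.$$
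Thus $\|W\|_*\le e^{C_1^2(D+2)}R_*+Cq^{-1/2}$. Together with (b), this gives $\|w\|_*\le M_0$ for large $q$. ∎

### 3.4. Stability of the closed loop

**Theorem 3.4 (Stabilization).** *For every $L>0$ and $D>0$ there are an integer $N$, a causal controller with values in $H_N$, and constants $M,\omega>0$ and $\theta\in(0,1)$ with the following property. For every $d\in\mathcal D(D)$, every $u_0\in H$ and every bounded prehistory,*
$$\|u(t)\|+\|U(t)\|\le Me^{-\omega t}\big(E_0^\theta+E_0\big),\qquad t\ge0,$$
*where $E_0=\|u_0\|+\sup\|U^-\|$.*

*Proof.* Send zero on $[0,D)$. By (2.5), $\|u\|\le CE_0$ on this interval, and the line is empty at time $D$.

*Small states.* Suppose that $\|u(D)\|\le\varepsilon_0$. Apply Proposition 3.2 repeatedly, and send zero forever if a stage ends at $u=0$. The norms $\varepsilon_1,\varepsilon_2,\dots$ at the start of the stages satisfy $\varepsilon_{n+1}\le\varepsilon_n^2$. During stage $n$,
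$$t-D\le C\sum_{i\le n}\log(1/\varepsilon_i)\le2C\log(1/\varepsilon_n).$$
Therefore
$$\|u(t)\|+\|U(t)\|\le\varepsilon_n^{\theta_0}\le\varepsilon_1^{\theta_0/2}e^{-\theta_0(t-D)/(4C)}. \tag{3.10}$$
This is the required estimate, with $\theta=\theta_0/2$.

*Large states.* Suppose that $\|u(D)\|>\varepsilon_0$. Perform rounds toward $0$ until, at the end of a round, $|c|\le1$ and $\|v\|\le R_0+1$. By Lemma 2.1 and (2.3), this takes time at most $C(1+\log^+E_0)$. Meanwhile $\|u\|+\|U\|\le C(e^{-\gamma_1t}E_0+1)$ for some fixed $\gamma_1>0$.

Wait one more time unit. By (2.4), $\|v\|_{H^3_{\rm per}}\le R_*$ for as long as $\tilde U$ stays zero, with $R_*$ depending only on $L$. Fix $q$ by Proposition 3.3, with $a(q)\ge1$, and take $N\ge\max\{q/q_1,\max\mathcal N\}$. Then proceed as follows.

1. Perform a fixed number of rounds toward $q^3$, so that $|c-q^3|\le1$.
2. Send $8q^6\cos(qx)$ for a time $T$.
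3. Send zero for a time $D$, and then perform rounds toward $0$.

By (2.2), Proposition 3.3 applies to phase 2. It gives $\|v-z\|\le M_0e^{-\gamma T}$ at the end of that phase. Continue $z$ with the same force as $v$. By (3.7), $\|z_x\|_\infty\le Cq^3$ at all times, and $\|z\|$ decays at rate $a(q)$ once the force has stopped.

Phase 3 therefore brings $|c|$ and $\|z\|$ below $\varepsilon_0/3$ in a time $T'$ that is independent of $T$. By (2.5), $\|v-z\|\le M_0e^{-\gamma T}e^{Cq^3T'}$ at its end. Choose $T$ so that this is at most $\varepsilon_0/3$.

The three phases have bounded duration, states and commands. They end with an empty line and $\|u\|\le\varepsilon_0$, at a time $T_*\le C(1+\log^+E_0)$. From then on, use the procedure for small states. Since $E_0\ge\varepsilon_0/C$, one has $e^{\omega T_*}\le CE_0$ for small $\omega$. The bounds before $T_*$, and (3.10) shifted to start at $T_*$, give $\|u\|+\|U\|\le Ce^{-\omega t}E_0$. ∎

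## 4. Tracking of Attractor Trajectories

Let $u_{\rm ref}:\mathbb R\to\mathscr A$ be a free solution known to the controller. The mean is now swept through zero with large acceleration. By (2.2), the zero-mean command oscillates rapidly in the moving frame except near the instant at which $c=0$. It therefore acts as an impulse at that instant, which can be computed from the state.

### 4.1. Finite-dimensional impulses

**Lemma 4.1.** *For every $R>0$ there is $N$ with the following property. If $v,r\in\dot H$ have norm at most $R$, there is $\psi\in H_N\cap\dot H$ such that $\|\psi\|\le2\|v-r\|$ and*
$$\|S(t)(v+\psi)-S(t)r\|\le\sqrt2\,e^{-t}\|v-r\|,\qquad t\ge0 .$$

*Proof.* Write $P=P_N$, $Q=Q_N$ and $w_0=v-r$. If $Qw_0=0$, take $\psi=-w_0$. Otherwise, for $\eta\in H_N\cap\dot H$ with $\|\eta\|\le2\|Qw_0\|$, put
$$w(t)=S(t)(r+\eta+Qw_0)-S(t)r .$$
Then $w_t=Aw-(bw)_x$, where $b$ is the average of the two free solutions. By (2.3), $\|b\|\le7C_0R+R_0$.

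Let $\mu=(a_N+a_{N+1})/2$, and set
$$\Theta=\|Qw\|^2-\|Pw\|^2,\qquad \mathcal E=\sum_{k\ne0}|a_k-\mu||\hat w_k|^2 .$$
For large $N$, one has $a_k<\mu$ exactly when $|k|\le N$, so
$$\tfrac12\dot\Theta+\mu\Theta=-\mathcal E+\langle bw,(Qw-Pw)_x\rangle .$$
Moreover $|a_k-\mu|\ge N^3/C$ for all $k$, and $a_k-\mu\ge k^4/C$ for $|k|>2N$. Hence $\sum_kq_k^2/|a_k-\mu|\le C$, with $C$ independent of $N$. This yields
$$\|(Qw-Pw)_x\|_\infty\le C\mathcal E^{1/2},\qquad \|w\|\le CN^{-3/2}\mathcal E^{1/2}.$$
For large $N$, the function $e^{2\mu t}\Theta$ is thus nonincreasing.

If $\|\eta\|=2\|Qw_0\|$, then $\Theta(0)<0$, so $Pw(t)\ne0$ for all $t$. The map $\eta\mapsto Pw(t)$ is the identity at $t=0$. By homotopy invariance of the Brouwer degree, for each $T$ there is $\eta_T$ with $Pw(T)=0$. Then $\Theta\ge0$ on $[0,T]$. A limit point $\eta$ of $\eta_T$ as $T\to\infty$ satisfies $\|Pw(t)\|\le\|Qw(t)\|$ for all $t\ge0$.

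For this solution, let $\mathcal F=\sum_{|k|>N}a_k|\hat w_k|^2\ge a_{N+1}\|Qw\|^2$. For large $N$,
$$\tfrac12\tfrac d{dt}\|Qw\|^2\le-\mathcal F+C\|Qw\|\mathcal F^{1/2}\le-\|Qw\|^2 .$$
Hence $\|w(t)\|\le\sqrt2e^{-t}\|w_0\|$ and $\|\eta\|\le\|w_0\|$. Take $\psi=\eta-Pw_0$. ∎

From now on,
$$R_1=(2C_0+1)R_0,\qquad R=5R_1,$$
and $N$ is given by Lemma 4.1. These numbers depend only on $L$. A choice of $\psi$ for each pair $(v,r)$ is fixed once and for all.

### 4.2. The sweeping controller

**Proposition 4.2.** *For every $D$ and $\nu$ there are $\alpha_0\ge1$ and $C$ with the following property. Suppose that at time $s$ the line is empty, $|c(s)|\le1$ and $\|v(s)\|\le2R_0$. Put $E=\|v(s)-u_{\rm ref}(s)\|$. For each $\alpha\ge\alpha_0$ there is a causal procedure such that, for every $d\in\mathcal D(D,\nu)$ and $t\ge s$,*
$$|c(t)|+|\bar U(t)|\le C\alpha,\qquad \|v(t)-u_{\rm ref}(t)\|+\alpha^{-1/2}\|\tilde U(t)\|\le Ce^{-(t-s)}E . \tag{4.1}$$
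*The procedure generates times $t_0=s<t_1<t_2<\dots$ with $1\le t_{j+1}-t_j\le6D+4$, and $\tilde U=0$ on $[t_{j+1}-D,t_{j+1})$. It also generates free solutions $\varphi_j$, bounded in norm by $R$, such that*
$$\|v(t_{j+1})-\varphi_j(t_{j+1})\|\le C\alpha^{-j/5}E,\qquad \|\varphi_j(t)-u_{\rm ref}(t)\|\le Ce^{-(t-s)}E\quad(t\ge t_{j+1}). \tag{4.2}$$

*Proof.* All constants are independent of $\alpha$.

*Step 1: the mean.* Start with $\bar U=\alpha$. Reverse the sign of $\bar U$ whenever $c$ reaches $(2D+2)\bar U$. Let $t_j$ be the time of the $j$th reversal plus $D$. Then $t_1\le s+4D+3$.

Since $|\dot c|\le\alpha$, one has
$$(D+2)\alpha\le|c(t_j)|\le(3D+2)\alpha .$$
From $t_j$ until the next reversal, $\dot c$ equals the known constant $\alpha_j=-\alpha\operatorname{sign}c(t_j)$, whatever the delay. Thus $c$ vanishes at
$$t_j^*=t_j+|c(t_j)|/\alpha\in[t_j+D+2,\ t_j+3D+2].$$
The next reversal occurs at $t_j^*+2D+2$, and $t_{j+1}=t_j^*+3D+2$. Moreover,
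$$X(t)=X(t_j^*)+\tfrac12\alpha_j(t-t_j^*)^2\qquad\text{on }[t_j,t_j^*+2D+2]. \tag{4.3}$$
Both $t_j^*$ and $X(t_j^*)$ are known at time $t_j$.

*Step 2: realization of an impulse.* Given $\psi\in H_N\cap\dot H$, send $\tilde U(t)=\chi(t)f$ on $[t_j,t_{j+1})$, where
$$\chi(t)=\big(\min\{1,\ t-t_j,\ t_j^*+2-t\}\big)_+,$$
$$\hat f_k=\frac{\hat\psi_k\,e^{-iq_kX(t_j^*)}}{I_k},\qquad I_k=\int_{\mathbb R}e^{iq_k\alpha_j\tau^2/2}\,d\tau .$$
The Fresnel integral has modulus $(2\pi/(|q_k|\alpha))^{1/2}$. Hence $f$ is real and $\|f\|\le C\alpha^{1/2}\|\psi\|$.

The function $\sigma(t)=\chi(t-d(t))$ vanishes outside $[t_j,t_j^*+D+2]$ and equals $1$ on $[t_j^*-1,t_j^*+1]$. Its total variation is at most $(6D+5)\nu$. By (2.2) and (4.3), the force $g$ acting on $v$ is given by
$$\hat g_k(t)=\sigma(t)\,\hat\psi_k\,I_k^{-1}e^{iq_k\alpha_j(t-t_j^*)^2/2}.$$
Define
$$\rho(t)=\int_{t_j}^tg\,dt'-\psi\,\mathbf 1_{t\ge t_j^*}.$$
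On intervals where $|t-t_j^*|\ge1$, an integration by parts against the function of bounded variation $\sigma$ bounds the integral of $g$ by $C\alpha^{-1/2}\|\psi\|$. On $|t-t_j^*|\le1$, the tail bound for the Fresnel integral applies. Together these give
$$\|\rho(t)\|\le\frac{C\|\psi\|}{1+\sqrt\alpha\,|t-t_j^*|},\qquad t_j\le t\le t_{j+1}. \tag{4.4}$$

Suppose that $\|v(t_j)\|$ and $\|\psi\|$ are bounded by fixed constants. Let $\varphi$ start from $v(t_j)$ and evolve freely, except for a jump $\psi$ at $t_j^*$. Then $\varphi+\rho$ is continuous, and it solves the KS equation with force $g-\mathcal R$, where
$$\mathcal R=A\rho-(\varphi\rho)_x-\rho\rho_x .$$
Since $\rho\in H_N$ is bounded, $\|\mathcal R\|\le C(1+\|\varphi_x\|_\infty)\|\rho\|$. By (2.4), (4.4) and the Cauchy–Schwarz inequality,
$$\int_{t_j}^{t_{j+1}}\|\mathcal R\|\,dt\le C\alpha^{-1/4}\|\psi\| .$$
Apply (2.5) to $v$ and $\varphi+\rho$. It follows that
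$$\sup_{[t_j,t_{j+1}]}\|v-\varphi\|\le C\|\psi\|,\qquad \|v(t_{j+1})-\varphi(t_{j+1})\|\le C\alpha^{-1/4}\|\psi\| . \tag{4.5}$$

*Step 3: choice of the impulses.* Put $\varphi_0=u_{\rm ref}$, and send $\tilde U=0$ before $t_1$. At time $t_j$, compute the prediction $v_j=S(t_j^*-t_j)v(t_j)$. Let $\psi_j$ be given by Lemma 4.1 for the pair $(v_j,\varphi_{j-1}(t_j^*))$. Realize it by Step 2, and define
$$\varphi_j(t)=S(t-t_j^*)(v_j+\psi_j),\qquad t\ge t_j^* .$$
Write
$$e_j=\|v(t_j)-\varphi_{j-1}(t_j)\|,\qquad \Delta_j=\|v_j-\varphi_{j-1}(t_j^*)\| .$$
By (2.6), $e_1\le CE\le3CR_0$. As long as $v_j$ and $\varphi_{j-1}$ lie in the ball of radius $R$, Lemma 4.1, (2.6) and (4.5) give
$$\Delta_j\le Ce_j,\qquad \|\varphi_j(t)-\varphi_{j-1}(t)\|\le\sqrt2\,\Delta_je^{-(t-t_j^*)},\qquad e_{j+1}\le C\alpha^{-1/4}e_j\le\alpha^{-1/5}e_j, \tag{4.6}$$
provided that $\alpha_0$ is large.

The ball condition holds by induction. Indeed, (2.3) gives $\|v_1\|\le R_1$. Thus $\Delta_1\le2R_1$ and $\|\varphi_1\|\le R_0+2\sqrt2R_1\le4R_1$. By (4.6), the partial sums of $\sum_{j\ge2}\Delta_j$ are at most $R_1/2$ for large $\alpha_0$. Hence all $\varphi_j$ and $v_j$ have norm at most $5R_1$.

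Finally, take $\alpha_0^{-1/5}\le e^{-2(6D+4)}$, so that $e_j\le e^{-2(t_j-t_1)}e_1$. Summing the middle estimate of (4.6) gives (4.2). On $[t_j,t_{j+1}]$, (4.5) and (4.6) give $\|v-\varphi_{j-1}\|+\alpha^{-1/2}\|\tilde U\|\le Ce_j$. Together with (4.2), and with (2.6) on $[s,t_1]$, this proves (4.1). ∎

### 4.3. Tracking in the moving and laboratory frames

**Theorem 4.3 (Tracking).** *For every $L>0$ there are an integer $N$ and $\omega>0$ such that the following statements hold for all $D>0$ and $\nu>0$. In both, $u_{\rm ref}$ is any complete trajectory in $\mathscr A$, the delay is any element of $\mathcal D(D,\nu)$, and $u_0$ and the bounded prehistory $U^-$ have zero spatial mean.*

*(i) There are a causal controller with values in $H_N$ and a constant $M=M(L,D,\nu)$ such that $|c(t)|+|\bar U(t)|\le M$ and*
$$\|u(t,\cdot+X(t))-c(t)-u_{\rm ref}(t)\|+\|\tilde U(t)\|\le Me^{-\omega t}E_0,\qquad t\ge0,$$
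*where $E_0=\|u_0-u_{\rm ref}(0)\|+\sup\|U^-\|$.*

*(ii) There is a causal controller with values in $H_N$ such that each closed-loop solution admits a set $\mathcal G\subset[0,\infty)$ of density one on which $U=0$ and*
$$\lim_{t\to\infty,\ t\in\mathcal G}\|u(t)-u_{\rm ref}(t)\|=0 .$$

*Proof.* In both cases, send zero until the first time $s\ge D$ at which $\|v(s)\|\le2R_0$. Up to that time, $c=X=0$. By (2.5), $\|v-u_{\rm ref}\|\le CE_0$ on $[0,D]$.

If $s>D$, then $\|v\|\ge2R_0$ on $[D,s]$. On this interval, $\|v-u_{\rm ref}\|$ lies between $\|v\|/2$ and $3\|v\|/2$, and (2.3) gives $\|v(t)\|\le2C_0e^{-\gamma_0(t-D)}\|v(D)\|$. Hence $s$ is finite, and $\|v-u_{\rm ref}\|\le Ce^{-\gamma_0t}E_0$ on $[0,s]$.

Proposition 4.2 with $\alpha=\alpha_0$ now proves (i), with $\omega=\min\{1,\gamma_0\}$.

For (ii), it is first shown that the moving frame can be returned to the laboratory frame. Let $T_0=192D$. Suppose that the line is empty, and that $|X-\ell|\le\varrho$ and $|c|\le\varrho/T_0$ for some $\ell\in L\mathbb Z$. Perform four rounds toward $c_*=-(X-\ell)/T_0$, wait for a time $T_0$, and perform four rounds toward $0$.

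Throughout, $|c|\le3\varrho/T_0$. During the wait, $|c-c_*|\le\varrho/(8T_0)$. At the end,
$$|X-\ell|\le\frac\varrho8+24D\,\frac{3\varrho}{T_0}=\frac\varrho2,\qquad |c|\le\frac{\varrho}{2T_0}.$$
Thus $\varrho$ is halved in a fixed time.

The controller works in stages $n=1,2,\dots$. Stage $n$ starts at a time $s_n$ at which the hypotheses of Proposition 4.2 hold, with $s_1=s$. Let $\Lambda=\Lambda(R)$ be as in (2.6), and put $\tau_n=n\log n/(10\Lambda)$.

1. Run Proposition 4.2 with $\alpha=n\alpha_0$ until $t_{n+1}$, and then send zero for a time $D$. This takes time at most $Cn$ and leaves $|c|\le Cn$.
2. Repeat the halving procedure until $|c|+\operatorname{dist}(X,L\mathbb Z)\le n^{-2}$. One may start with $\varrho\le Cn$, so this takes time $O(1+\log n)$.
3. Send zero until the first time $s_{n+1}\ge s_n+\tau_n$ at which $\|v\|\le2R_0$.

From $t_{n+1}\ge s_n+n$ until the next stage, $v$ is a free solution. By (2.6) and (4.2), for $t_{n+1}\le t\le s_n+\tau_n$,
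$$\|v(t)-u_{\rm ref}(t)\|\le Ce^{\Lambda\tau_n}n^{-n/5}+Ce^{-n}=Cn^{-n/10}+Ce^{-n}.$$
For large $n$, the first two phases end before $s_n+\tau_n$, and this estimate shows that $s_{n+1}=s_n+\tau_n$. During phase 3,
$$|c|\le n^{-2},\qquad \operatorname{dist}(X,L\mathbb Z)\le n^{-2}(1+\tau_n)\to0 .$$
Since $\mathscr A$ is bounded in $H^1_{\rm per}$ by (2.4),
$$\|u-u_{\rm ref}\|\le|c|+\|v-u_{\rm ref}\|+C\operatorname{dist}(X,L\mathbb Z),$$
and the right-hand side tends to zero uniformly on phase 3 as $n\to\infty$.

Let $\mathcal G$ be the union of the third phases. Its complement in $[0,s_{n+1}]$ has measure $O(n^2)$, whereas $s_n\ge n^2\log n/C$ for large $n$. Hence $\mathcal G$ has density one. ∎

**Remark 4.4.** Since $\mathscr A$ is compact, (ii) implies that
$$\frac1T\int_0^T|F(u(t))-F(u_{\rm ref}(t))|\,dt\to0$$
for every bounded continuous $F:H\to\mathbb R$. The excursions of the mean outside $\mathcal G$ are unbounded, so (ii) is not a Lyapunov stability statement. Part (i) is compatible with Proposition 2.2 because the mean does not become small.

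## 5. Conclusion

For the KS equation with exact state measurement and Fourier actuators that include the constant, the delay limit of the linearization is not a limit of the plant. The zero state can be globally stabilized under every measurable delay below any prescribed bound. Under an additional known bound on the variation of the delay, attractor trajectories can be tracked exponentially in a moving frame, or along a set of times of density one in the laboratory frame.

The constructions establish what is possible, and their constants are far from practical. No robustness to measurement noise or model error is claimed. It remains open whether the constant actuator can be dropped, whether Theorem 3.4 holds with $N$ independent of $D$, and whether unstable nonstationary references can be tracked in the laboratory frame at all times under such delays.
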